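# The Friction Floor: Limits of diffGrad-Type Optimization Methods for Nonsmooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffGrad optimizer multiplies each coordinate of the Adam step by a friction coefficient between 0.5 and 1. This paper asks what the best possible coefficient can achieve if it must stay between a floor $\rho>0$ and 1. The setting is a single convex Lipschitz function on a $d$-dimensional cube, with exact subgradients, learning rate $\alpha/\sqrt t$, fixed decay rates $0<\beta_1<\sqrt{\beta_2}<1$, and a sufficiently small stabilizer $\epsilon$. In every fixed dimension $d\ge3$, the best limiting worst-case average regret over all friction rules is $\exp(-\Theta(1/\rho))$ as $\rho\to0$. Thus no positive floor allows a convergence guarantee. For each floor there is even one piecewise linear convex function of three variables on which all starting points and all friction sequences lead to the same non-optimal point. As the dimension grows, the largest floor that allows a fixed small error is of order $1/d$. For sign descent, where $\beta_1=\beta_2=\epsilon=0$, the threshold is exact: some friction rule minimizes every such function if and only if $\rho(d-1)<1$.

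## I. Introduction

Adaptive gradient methods are the standard tools for training neural networks, and many of them are small modifications of Adam [2]. Dubey et al. [1] introduced diffGrad, which multiplies each coordinate of the Adam step by a sigmoid of the latest absolute change in the gradient. They call this factor the diffGrad friction coefficient (DFC). They deliberately keep it above 0.5 so that learning does not stall, and they test five alternative coefficients, one with the stated range $[0.5,5]$. They also state an $O(\sqrt T)$ regret bound for convex losses.

The proof of that bound follows the original analysis of Adam, which Reddi et al. [3] refuted with a sequence of losses having rare large gradients. Heilman and Mohanty [4] extended the refutation to all decay rates, and Savarese [5] found a related error in the analysis of AdaBound. Zhang et al. [6] showed that, for smooth finite sums, Adam reaches a neighborhood of the critical points if $\beta_2$ is chosen after the problem. The counterexamples in these works change the loss from one step to the next.

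Failures are also known for a single function. With a constant learning rate, Adam can diverge on a smooth non-convex function [7] and can cycle on a quadratic [8]. The closest results to ours concern sign methods. Karimireddy et al. [9] gave a convex function of two variables on which sign descent fails for every learning rate schedule. Parshakova et al. [10] extended that example to signed momentum and Muon. Both papers restore convergence by error feedback.

These results do not cover a freely designed per-parameter coefficient, which can change the direction of the step. This freedom matters: we show that any floor below 1 is enough to remove every two-dimensional counterexample for sign descent. The design of diffGrad therefore raises a question of its own. Can a better friction coefficient, still with a floor, deliver convergence, at least on a single noise-free function?

We obtain the following answers. The first three assume $\beta_1<\sqrt{\beta_2}$, and the two lower bounds assume that $\epsilon$ is small relative to the gradient bound.

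- With constant positive momentum and $d\ge3$, every friction rule with floor $\rho$ has worst-case average regret at least $e^{-C/\rho}$. This holds even if the rule knows the function.
- If $d$ exceeds a constant times $1/\rho$, the average regret on one fixed function tends to $1/3$ for every friction sequence. This also holds for the unprojected method with decaying momentum that is analyzed in [1].
- An explicit friction rule attains limiting error $O(e^{-c/(\rho d)}+\epsilon)$ on the cube. So the exponent in the first bound has the right order for each fixed $d$, and the dimension threshold in the second has the right order.
- For sign descent, friction can guarantee convergence exactly when $\rho(d-1)<1$.

Section II fixes the model. Section III describes the test functions and the friction rule. Section IV states the results and Section V concludes. The proofs are in the Appendix.

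## II. Preliminaries

Let $\chi=[-1,1]^d$ and let $\Pi$ clip each coordinate to $[-1,1]$. An *instance* consists of a convex function $f:\mathbb R^d\to\mathbb R$, a choice of subgradients $g(\theta)$ with $\|g(\theta)\|_1\le1$, and a starting point $\theta_1\in\chi$. Let $\theta^*$ minimize $f$ on $\chi$, and write $f^*=f(\theta^*)$ and $g_t=g(\theta_t)$. Then $0\le f-f^*\le2$ on $\chi$.

Starting from $m_0=v_0=0$, the moments are

$$m_{t,i}=\beta_{1,t}m_{t-1,i}+(1-\beta_{1,t})g_{t,i},\qquad v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)g_{t,i}^2 .$$

With $\hat m_t=m_t/(1-\beta_1^t)$, $\hat v_t=v_t/(1-\beta_2^t)$ and $\alpha_t=\alpha/\sqrt t$, the update is

$$\theta_{t+1,i}=\Pi\Big(\theta_{t,i}-\frac{\alpha_t\,\xi_{t,i}\,\hat m_{t,i}}{\sqrt{\hat v_{t,i}}+\epsilon}\Big),\qquad \xi_{t,i}\in[\rho,1]. \tag{1}$$

Here $\alpha>0$, $\epsilon\ge0$, $0<\rho\le1$, and $0/0=0$. Clipping enforces the bounded-distance assumption of [1]. A gradient bound $G$ in place of 1 amounts to replacing $\epsilon$ by $\epsilon/G$ and multiplying all errors by $G$.

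Adam is the case $\xi\equiv1$. diffGrad uses $\xi_{t,i}=1/(1+e^{-|g_{t-1,i}-g_{t,i}|})$, so its floor is $\rho=1/2$. The range $[0.5,5]$ corresponds to $\rho=1/10$ after rescaling $\alpha$.

A *friction sequence* is any sequence $\xi_t\in[\rho,1]^d$. A *friction rule* computes $\xi_t$ from $\theta_1,g_1,\dots,g_t$. The regret and the best achievable average regret are

$$R(T)=\sum_{t=1}^T\big(f(\theta_t)-f^*\big),\qquad \mathcal E(d,\rho)=\inf_{\text{rules}}\ \limsup_{T\to\infty}\ \sup_{\text{instances}}\frac{R(T)}T .$$

Except when discussing sign descent, we assume

$$0\le\beta_{1,t}\le\beta_1<\sqrt{\beta_2}<1. \tag{A}$$

This includes the default rates $(0.9,0.999)$, with either constant momentum or the schedule $\beta_{1,t}=\beta_1\lambda^{t-1}$ of [1]. The letters $c,C$ denote positive constants that depend only on $\beta_1,\beta_2$ and may differ between statements.

It is convenient to move the bias corrections into the learning rate. Then (1) becomes

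$$\theta_{t+1,i}=\Pi(\theta_{t,i}-a_t\xi_{t,i}u_{t,i}),\qquad u_{t,i}=\frac{m_{t,i}}{\sqrt{v_{t,i}}+\epsilon_t}, \tag{2}$$

where $a_t=\alpha_t\sqrt{1-\beta_2^t}/(1-\beta_1^t)$ and $\epsilon_t=\epsilon\sqrt{1-\beta_2^t}$. Note that $a_t/\alpha_t\to1$ and $\epsilon_t\le\epsilon$.

Put

$$q=\sqrt{\beta_2},\qquad r=\beta_1/q<1,\qquad U=(1-r)^{-2}(1-\beta_2)^{-1/2}.$$

Expanding $m_{t,i}$ gives $u_{t,i}=\sum_{j\le t}u^{(j)}_{t,i}$, where the *contribution* $u^{(j)}_{t,i}$ has the sign of $g_{j,i}$. The weight of $g_{j,i}$ in $m_{t,i}$ is at most $\beta_1^{t-j}$, and $\sqrt{v_{t,i}}\ge\sqrt{1-\beta_2}\,q^{t-j}|g_{j,i}|$. Therefore

$$|u^{(j)}_{t,i}|\le\frac{r^{t-j}}{\sqrt{1-\beta_2}},\qquad |u_{t,i}|\le U. \tag{3}$$

## III. Proposed Test Functions and Friction Rule

### A. A Function of Three Variables

Let $n$ be a large even integer and $M=q^{-n}$. For $\theta=(x,y,z)$, define

$$X=x-\frac zM,\qquad Y=y-\frac zM,\qquad W=Y+\frac{\psi(X)}{M^3},$$

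$$F_1(\theta)=M^9\max(W,0)+M^6\max(X,0)-X-Y+\frac zM. \tag{4}$$

We use two versions. The *plain* version has $\psi(X)=X$. The *folded* version has $\psi(X)=|X+L|-L$ for a small $L>0$. Both are convex and piecewise linear. At $\theta^\circ=(1/M,1/M,1)$ we have $F_1(\theta^\circ)=1/M$, whereas $F_1(-\theta^\circ)=-1/M$.

The line $X=Y=0$ is a valley that rises with $z$, and the coordinates $x$ and $y$ act as timers. Each climbs until it meets a steep wall. The large gradient there enters its second moment and freezes it, for about $6n$ steps in the case of $x$ and $9n$ steps in the case of $y$.

A collision of $y$ also restarts the timer $x$, so $x$ always collides in the middle of the waiting time of $y$. Every collision pushes $z$ uphill and refreshes the second moment of $z$. That moment never decays enough for $z$ to respond appreciably to its small downhill gradient. The fold limits how far friction can displace the timer $x$, which gives the sharp exponent.

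### B. A Function of Many Variables

For $d_0\le d$ and $x\in\mathbb R^d$, let

$$F_2(x)=\max(-1,x_1,\dots,x_{d_0})+\frac1{2d_0}\sum_{i=1}^{d_0}|x_i|. \tag{5}$$

The maximum of the coordinates is a classical source of lower bounds [11]. Here it pushes down one coordinate at a time, while normalization turns the weak second term into a full-size upward step on most of the others. The minimum of $F_2$ is $-1/2$, attained at $(-1,\dots,-1)$, and $F_2(0)=0$.

### C. The Steering Friction Rule

The rule has a starting time $t_1$ and tolerances $\delta_k>0$, which are chosen in the proofs. Before $t_1$ it uses $\xi=1$. It then works between *checkpoints* $t_1<t_2<\cdots$ and keeps an auxiliary point, initially $\zeta_1=\theta_{t_1}$. At checkpoint $t_k$ it sets

$$\tau_k=t_k^{-1/3},\qquad p_k=(1-\tau_k)\theta_{t_k}+\tau_k\zeta_k .$$

Until the next checkpoint, a coordinate takes a full step only when it is moving toward the target $p_k$:

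$$\xi_{t,i}=\begin{cases}1,& m_{t,i}(\theta_{t,i}-p_{k,i})>0,\\ \rho,&\text{otherwise.}\end{cases} \tag{6}$$

The next checkpoint $t_{k+1}$ is the first time $t>t_k$ at which

$$\langle g_t,\theta_t-p_k\rangle\le\tau_k\delta_k . \tag{7}$$

The rule then sets $\zeta_{k+1}=\Pi(\zeta_k-\sqrt{\tau_k}\,g_{t_{k+1}})$.

It uses no function values and needs $O(d)$ memory and work per step. The checkpoint recursion adapts the averaging schemes of Nesterov and Shikhman [12] and Cutkosky [13], with online gradient descent [14] for $\zeta_k$. Sign tests resembling (6) appear in cautious optimizers [15], where the step is compared with the gradient. The new point is that friction alone can force (7) to occur.

## IV. Convergence Analysis

Our lower bounds hold for all friction sequences. They therefore cover randomized rules, rules with unlimited memory, and rules designed for the particular function.

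**Theorem 1.** *Assume (A) with constant momentum $\beta_{1,t}=\beta_1>0$, and let $d=3$. There is a constant $C$ such that the following hold for all $\alpha>0$ and $\rho\in(0,1]$.*

*(a) Let $\epsilon\le e^{-C/\rho}$. For every sufficiently large $T$, there is a piecewise linear convex $f$ with $\|g\|_1\le1$ such that*

$$R(T)\ge e^{-C/\rho}\,T$$

*for every starting point and every friction sequence.*

*(b) Let $\epsilon\le e^{-C/\rho^2}$. There is one such $f$, independent of $T$, and a point $\theta^\circ\in\chi$ with $f(\theta^\circ)-f^*\ge e^{-C/\rho^2}$, such that $\theta_t\to\theta^\circ$ for every starting point and every friction sequence.*

The regret bounds extend to $d>3$ by adding unused coordinates. By rescaling $f$, the wrong limit in (b) occurs for any given $\epsilon$. In higher dimension the error is no longer small.

**Theorem 2.** *Assume (A). There is a constant $C$ such that the following holds with $d_0=\lceil C/\rho\rceil$. If $d\ge d_0$, $\epsilon\le1/(3d_0)$ and $f=\frac23F_2$, then for every starting point and every friction sequence,*

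$$\theta_{t,i}\to0\quad(i\le d_0),\qquad R(T)/T\to1/3 .$$

*The same is true without clipping.*

The unclipped iterates in Theorem 2 converge, so they are bounded. With $\beta_{1,t}=\beta_1\lambda^{t-1}$, the example meets all the hypotheses of Theorem 1 of [1]. Hence no replacement of the DFC by another coefficient with a positive floor can restore the guarantee $R(T)/T\to0$.

The next theorem shows what friction can achieve.

**Theorem 3.** *Assume (A). For all $d,\rho,\alpha,\epsilon$, the parameters of the steering rule can be chosen so that, on every instance and for all $t$,*

$$f(\theta_t)-f^*\le C\big(e^{-c/(\rho d)}+\epsilon\big)+C't^{-1/6}.$$

*Here $C'$ may depend on $d,\rho,\alpha,\epsilon,\beta_1,\beta_2$, but not on the instance.*

**Corollary 1.** *Assume (A) with constant positive momentum, $\epsilon=0$ and $d\ge3$. Then*

$$e^{-C/\rho}\le\mathcal E(d,\rho)\le Ce^{-c/(\rho d)} .$$

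*For $0<\delta\le1/4$, the largest admissible floor $\rho^*=\sup\{\rho:\mathcal E(d,\rho)\le\delta\}$ satisfies*

$$c\Big(d+\log\frac1\delta\Big)\le\frac1{\rho^*}\le C\,d\log\frac1\delta . \tag{8}$$

The first display combines Theorems 1(a) and 3. If $\mathcal E\le\delta\le1/4$, then Theorem 1(a) gives $\log(1/\delta)\le C/\rho$ and Theorem 2 gives $d<C/\rho$. This proves the left side of (8), and Theorem 3 gives the right side. Thus $\rho^*=\Theta(1/\log(1/\delta))$ in fixed dimension, and $\rho^*=\Theta(1/d)$ at fixed accuracy.

When the moments have no memory, the threshold can be found exactly.

**Theorem 4.** *Let $\beta_{1,t}=\beta_1=\beta_2=\epsilon=0$, so that $u_t=\operatorname{sign}(g_t)$.*

*(a) If $\rho(d-1)<1$, the steering rule with suitable parameters gives $f(\theta_t)-f^*=O(t^{-1/6})$, uniformly over instances.*

*(b) If $\rho(d-1)\ge1$, there is an instance with $f(\theta_t)-f^*\ge2/(3d)$ for all $t$ and all friction sequences.*

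So the range $[0.5,1]$ can repair sign descent exactly for $d\le2$, and the range $[0.5,5]$ exactly for $d\le10$. In every dimension, a small enough floor repairs sign descent. By Theorem 1, no floor repairs Adam with constant positive momentum, even in dimension three.

## V. Conclusion

We have bounded what any friction coefficient with a floor can do for Adam on a single nonsmooth convex function. Under the assumptions of Corollary 1, lowering the floor reduces the best achievable error exponentially in $1/\rho$, but never to zero. The floor must also shrink in proportion to $1/d$ before a small error can be guaranteed.

Several questions remain open. The two sides of (8) differ when $d$ and $1/\delta$ grow together. Theorem 1 does not cover $d=2$ or vanishing momentum, and its sharp exponent uses a function that depends on the horizon. The results are worst-case statements: the slopes of $F_1$ span many orders of magnitude, and we make no claim about training performance in practice.

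## References

[1] S. R. Dubey, S. Chakraborty, S. K. Roy, S. Mukherjee, S. K. Singh, and B. B. Chaudhuri, "diffGrad: An optimization method for convolutional neural networks," arXiv:1909.11015, 2019.

[2] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," in *ICLR*, 2015.

[3] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *ICLR*, 2018.

[4] S. Heilman and S. Mohanty, "On the convergence of Adam, revisited," arXiv:2607.03519, 2026.

[5] P. Savarese, "On the convergence of AdaBound and its connection to SGD," arXiv:1908.04457, 2019.

[6] Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo, "Adam can converge without any modification on update rules," arXiv:2208.09632, 2022.

[7] Ph. L. Toint, "Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example," arXiv:2308.00720, 2023.

[8] S. Bock and M. G. Weiß, "Non-convergence and limit cycles in the Adam optimizer," arXiv:2210.02070, 2022.

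[9] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," in *ICML*, 2019.

[10] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower, "Muon does not converge on convex Lipschitz functions," arXiv:2605.08980, 2026.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] Yu. Nesterov and V. Shikhman, "Quasi-monotone subgradient methods for nonsmooth convex minimization," *J. Optim. Theory Appl.*, vol. 165, 2015.

[13] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," in *ICML*, 2019.

[14] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

[15] K. Liang, L. Chen, B. Liu, and Q. Liu, "Cautious optimizers: Improving training with one line of code," arXiv:2411.16085, 2024.

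## Appendix

### A. Proof of Theorem 1

Let $I=\mathbf 1\{W>0\}$ and $J=\mathbf 1\{X>0\}$. Let $\sigma=-1$ if the version is folded and $X\le-L$, and let $\sigma=1$ otherwise. We use the following subgradient of $F_1$:

$$g^x=M^6(J+I\sigma)-1,\qquad g^y=M^9I-1,\qquad g^z=\frac{3-M^9I-M^6(J+I\sigma)}M . \tag{9}$$

For large $M$, its $\ell_1$ norm is at most $2M^9$.

**Lemma 1.** *Assume (A), $\beta_{1,t}=\beta_1>0$ and $\epsilon\le1$. There is $C_0=C_0(\beta_1,\beta_2)$ with the following property. Let $K\ge1$ and $a>0$. Take the folded $F_1$ with $n\ge C_0K$ and $L=4UKa$, or the plain $F_1$ with $n\ge C_0K^2$. Run (2) with arbitrary positive step sizes in place of $a_t\xi_{t,i}$, all lying in $[a,Ka]$ from some time $t_0\ge n$ onward. There is $N=N(n,K,\beta_1,\beta_2)$ such that, if $a\le1/N$, then*

$$\|\theta_t-\theta^\circ\|_\infty\le Na\qquad\text{for all }t\ge t_0+N/a .$$

*Proof.* Put

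$$c_0=\frac{\beta_1(1-\beta_1)}4,\qquad \ell=\Big\lceil\frac{4UK}{c_0}\Big\rceil,\qquad\omega=\frac{4UKa}M .$$

Since $K\le n/C_0$ and $q,r<1$, we can choose $C_0$ so that $M$ exceeds any required constant and

$$\omega\le\frac{c_0a}{40n},\qquad UKr^n\le\frac{c_0}4,\qquad \ell\le\frac n2,\qquad 5UK+1\le\frac n{32}. \tag{10}$$

In the plain version we can also ensure

$$(\ell+1)UK+1\le n/32. \tag{11}$$

All moves considered below occur after $t_0$. Constants in $O(\cdot)$ may depend on $n,K,\beta_1,\beta_2$, but not on $a$.

*Step 0: single-coordinate estimates.* The gradients of $x$ and $y$ have the form $M^\nu\kappa_t-1$, with $\nu=6$ for $x$, $\nu=9$ for $y$, and $\kappa_t\in\{-1,0,1,2\}$. Call $t$ a *spike* of the coordinate if $\kappa_t\ne0$, and call the spike positive or negative according to the sign of $\kappa_t$.

The spikes of $y$ are the times with $I=1$, and all are positive. The spikes of $x$ are the times with $I=1$ or $J=1$. A negative spike of $x$ occurs only in the folded version, and only when $X\le-L$.

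Both coordinates have the following four properties.

**(P1)** The spikes at times up to $p$ contribute at most $UKa\,r^j$, in total absolute value, to all the moves at times $p+j$ and later, for any $j\ge0$.

This follows by summing (3) over both time indices.

**(P2)** Non-spike gradients contribute only upward motion. If there is a spike in $[t-(\nu-1)n,t]$, they contribute at most $\omega/2$ to the move at time $t$.

Indeed, their part of $m_t$ lies in $[-1,0]$, while $\sqrt{v_t}\ge\sqrt{1-\beta_2}\,M/2$.

**(P3)** If there is no spike in $(t-(\nu+\frac12)n,t]$, then $u_t\le-1/6$.

Indeed, $m_t\le-1+M^{-1}+2M^{-1/2}\le-1/2$ and $v_t\le1+4/M\le4$.

**(P4)** If there is a positive spike at $t$ or $t-1$, and no negative spike in $(t-n,t]$, then $u_t\ge c_0$.

Indeed, $m_t\ge4c_0M^\nu-1-M^{\nu-1}\ge2c_0M^\nu$ and $\sqrt{v_t}+\epsilon_t\le2M^\nu$.

Clipping amounts to shortening a step, so it preserves (P1) and (P2). We use (P3) only when the coordinate is at most $1/2$, and (P4) only when it is at least $-1/2$. For small $a$, those moves are not clipped.

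In one step, the change of $X$ differs from that of $x$ by at most $\omega/2$. The same holds for $W$ and $y$. In particular, $X$ and $W$ change by at most $2UKa$ per step.

*Step 1: the cycle of $y$.* A *burst* is a maximal run of times with $I=1$. During a burst, $W$ falls by at least $c_0a/2$ per step, by (P4). After $9.5n$ steps without a spike of $y$, it rises by at least $a/8$ per step, by (P3). Hence, within $O(1/a)$ steps, $W$ crosses zero upward. That burst and all later ones start at $W\le2UKa$, so they last at most $\ell$ steps.

Let $s$ be the last time of such a burst, so that $W_s>0\ge W_{s+1}$. Property (P4) at time $s+1$ gives $W_{s+2}\le-c_0a+\omega$. By (P2) and (10), $W$ then stays negative through time $s+8n$.

On the other hand, until the next spike, (P1) gives $W_t\ge-UKa-(t-s)\omega$. If there is no new spike by time $s+9.5n$, then $W\ge-na/32$ at that time. A further $n/2$ steps without a spike would raise $W$ by at least $na/16$. Therefore

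$$\text{the next burst starts in }(s+8n,\ s+10n]. \tag{12}$$

Let $s_1<s_2<\cdots$ be the last times of these bursts. Then $s_{k+1}-s_k\le11n$.

*Step 2: $x$ stays near its wall.* Put $D_k=-X_{s_k}$. We claim that

$$D_{k+1}\le\max(D_k-na/8,\ na/32). \tag{13}$$

Let $L'=0$ in the plain version and $L'=L$ in the folded version. Let $p$ be the last time in $[s_k,s_{k+1}]$ with $X_p>-L'$, or let $p=s_k$ if there is none.

In $(p,s_{k+1}]$, the coordinate $x$ has at most $\ell$ positive spikes in the plain version, and none in the folded version. By (P1) and (P2), all downward contributions to $X$ between $p$ and $s_{k+1}$ total at most $(\ell+1)UKa+a$ in the first case and $UKa+a$ in the second. By (10) and (11), this total is at most $na/32-L'$ in both cases.

If $X_p>-L'$, it follows that $D_{k+1}\le na/32$. Otherwise $X\le0$ throughout $[s_k,s_{k+1}]$, so by (12) the coordinate $x$ has no spike in $(s_k,s_k+8n]$. By (P3), its moves at times in $[s_k+6.5n,s_k+8n]$ raise it by at least $na/4$. Hence $D_{k+1}\le D_k-na/4+na/32$. This proves (13).

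Consequently $D_k\le na/32$ for all $k$ beyond the first $O(1/a)$.

*Step 3: $x$ spikes in the middle of each cycle.* Suppose $p$ is a spike of $x$, that $p\le t\le p+5n$, and that there is no negative spike in $(p,t)$. By (P1) and (P2),

$$X_t\le X_p+UKa+a. \tag{14}$$

A negative spike requires $X\le-4UKa$. Applying (14) to the most recent one shows that

$$X_t>-2UKa\ \Longrightarrow\ \text{there is no negative spike in }[t-5n,t]. \tag{15}$$

So whenever $X_t>0$, property (P4) applies and $X$ falls by at least $c_0a/2$. After $O(1/a)$ steps, therefore, $X\le2UKa$ at all times, and each run of times with $J=1$ lasts at most $\ell$ steps.

Take $s=s_k$ late enough that this holds and $D_k\le na/32$. Let $p\ge s$ be the first time with $X_{p+1}\le0$. Then $p\le s+n/2$, the time $p$ is a spike of $x$, and $X_p\ge-na/32$. Recall that $I=0$ on $(s,s+8n]$.

We first show that $X\le0$ on $(p,p+5n]$. If $X_p\le-2UKa$, this follows from (14). Otherwise (15) shows that the spike at $p$ is positive and that all negative spikes precede $p-5n$. Property (P4) at time $p+1$ then gives $X_{p+2}\le-c_0a+\omega$. Up to time $p+5n$, the old negative spikes add at most $UKa\,r^{5n}\le c_0a/4$, and all other upward contributions add at most $5n\omega\le c_0a/8$. So $X$ stays negative.

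Next, if $x$ has no spike in $(p,p+6.5n]$, then (P1) gives

$$X_{p+6.5n}\ge-na/32-UKa-a\ge-na/16.$$

By (P3), a further $n$ steps without a spike would raise $X$ by at least $na/8$. So $x$ spikes by time $p+7.5n\le s+8n$. We conclude that

$$J=1\text{ at some time in }(s+5n,\ s+8n]. \tag{16}$$

*Step 4: $z$ climbs.* By (9), $|g^z|\le2M^8$ always, and

$$g^z=3/M\ \text{ if }I=J=0,\qquad g^z\le-M^8/2\ \text{ if }I=1,\qquad g^z\le-M^5/2\ \text{ if }J=1 .$$

By (12) and (16), after $O(1/a)$ steps every time $t$ has $I=1$ somewhere in $[t-8n,t]$ or $J=1$ somewhere in $[t-5n,t]$. In both cases $\sqrt{v^z_t}\ge\sqrt{1-\beta_2}/2$. Since $m^z_t\le3/M$, the coordinate $z$ falls by at most $6UKa/M=1.5\,\omega$ in any step.

At time $s_k$ we have $m^z\le-(1-\beta_1)M^8/2+3/M$, and the denominator of $u^z$ is at most $2M^8+1$. So $u^z\le-c_0$ for large $M$. Since a cycle has at most $11n$ steps, (10) gives

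$$z_{s_{k+1}}\ge\min(z_{s_k}+c_0a,\ 1)-c_0a/2 .$$

After $O(1/a)$ further cycles, $z=1-O(a)$ at all times. Steps 1–3 give $X,W=O(a)$, and hence $Y=O(a)$. This proves the lemma. ∎

To prove Theorem 1, put $K=6/\rho$ and $a=\rho\alpha_T/2$. For large $T$, all step sizes $a_t\xi_{t,i}$ with $T/4\le t\le T$ lie in $[a,Ka]$. Later step sizes do not affect the first $T$ iterates, so we may take them to equal $a$.

Let $n$ be the smallest even integer allowed by Lemma 1, and let $f=F_1/(2M^9)$. Running the method on $f$ is the same as running it on $F_1$ with stabilizer $2M^9\epsilon$. If $\epsilon\le M^{-9}/2$, Lemma 1 therefore gives

$$\|\theta_t-\theta^\circ\|_\infty=O(T^{-1/2})\qquad(T/2\le t\le T),$$

uniformly over starting points and friction sequences. Also $f(\theta^\circ)-f^*\ge M^{-10}$. Hence $R(T)\ge M^{-10}T/3$ for large $T$.

In the folded version $\log M=O(1/\rho)$, which proves (a). In the plain version $\log M=O(1/\rho^2)$ and $f$ does not depend on $T$, which proves (b). ∎

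### B. Proof of Theorem 2

We work with $F_2$, whose subgradients have $\ell_1$ norm at most $3/2$. Its stabilizer is $\frac32\epsilon\le1/(2d_0)$. Coordinates beyond $d_0$ never move, so we ignore them.

Each $g_{t,i}$ contains the term $1/(2d_0)$ if $\theta_{t,i}>0$, and $-1/(2d_0)$ otherwise. If the largest coordinate exceeds $-1$, the first coordinate attaining it receives an additional 1. We call this a *spike*. There is at most one spike per step.

Let $n=O(\log d_0)$ be the least integer with $q^n\le1/(12d_0)$. Since $|g_{t,i}|\le2$, the moment recursions give two facts.

**(Q1)** If a coordinate was negative and had no spike during the last $n$ steps, then $m\le-1/(4d_0)$ and $\sqrt v\le1/d_0$. Hence $u\le-1/6$.

**(Q2)** If a coordinate was positive during the last $n$ steps, then $m\ge1/(4d_0)$. Hence $u\ge1/(12d_0)$.

We also use an elementary consequence of $\sum a_t=\infty$. Suppose that $Z_{t+1}-Z_t\to0$, and that for large $t$ the inequality $Z_t<b$ implies $Z_{t+1}\ge Z_t+\gamma a_t$, where $\gamma>0$ is fixed. Then $\liminf Z_t\ge b$. We call this the *drift principle*.

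All moves tend to zero by (3). So (Q2) and the drift principle give $\limsup_t\theta_{t,i}\le0$ for each $i$. Put

$$\mu=\liminf_t\ \max(-1,\theta_{t,1},\dots,\theta_{t,d_0})\in[-1,0].$$

For any fixed $b<\mu$ and large $t$, a coordinate below $b$ has been negative and without a spike for $n$ steps. By (Q1) and the drift principle, $\liminf_t\theta_{t,i}\ge\mu$ for each $i$. It remains to show that $\mu=0$.

Suppose $\mu<0$, and let

$$S_t=\sum_{i\le d_0}\min(\theta_{t,i},\mu/8).$$

Take a large $t$ with $S_t<d_0\mu/2$. At least $d_0/4$ coordinates are at most $\mu/4$, since otherwise $S_t\ge7d_0\mu/16-o(1)$. At most $n$ of them had a spike in the last $n$ steps. By (Q1), each of the others raises its term of $S_t$ by at least $\rho a_t/6$.

For large $t$, a term of $S_t$ can decrease only if $\theta_{t,i}\le\mu/16$. Such a coordinate has been negative for a number of steps that tends to infinity with $t$. By (3), its positive non-spike gradients contribute $o(1)$ to $u_{t,i}$. The spikes of all coordinates together contribute at most $U$, because there is at most one per step. Therefore

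$$S_{t+1}-S_t\ge a_t\Big[\frac\rho6\Big(\frac{d_0}4-n\Big)-U-o(1)\Big]\ge a_t$$

if the constant in $d_0=\lceil C/\rho\rceil$ is large enough.

The drift principle gives $\liminf S_t\ge d_0\mu/2$. Since $\max_i\theta_{t,i}\ge S_t/d_0$, we obtain $\mu\ge\mu/2$, a contradiction. Thus $\theta_{t,i}\to0$ for $i\le d_0$, and $f(\theta_t)-f^*\to\frac23\cdot\frac12=\frac13$. The argument does not rely on clipping, and for large $t$ the inward moves used in (Q1) and (Q2) are never clipped. ∎

### C. Proof of Theorem 3

We first show that frequent checkpoints suffice. In this subsection and the next, constants in $O(\cdot)$ may depend on the dimension and the hyperparameters, but not on the instance.

**Lemma 2.** *Suppose that $\|\theta_{t+1}-\theta_t\|_\infty=O(t^{-1/2})$, that $t_{k+1}-t_k=O(t_k^{1/6})$, and that $\delta_k\le\delta+O(t_k^{-1/6})$. Then the steering rule gives $f(\theta_t)-f^*\le\delta+O(t^{-1/6})$.*

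*Proof.* Write $\Delta_k=f(\theta_{t_k})-f^*$ and $E_k=\frac12\|\zeta_k-\theta^*\|_2^2\le2d$. Abbreviate $\tau=\tau_k$ and $g=g_{t_{k+1}}$.

Apply the subgradient inequality at $\theta_{t_{k+1}}$ to the points $\theta_{t_k}$ and $\theta^*$, with weights $1-\tau$ and $\tau$. Together with (7), this gives

$$\Delta_{k+1}\le(1-\tau)\Delta_k+\tau\delta_k+\tau\langle g,\zeta_k-\theta^*\rangle .$$

Since $\Pi$ is nonexpansive and $\|g\|_2\le1$,

$$E_{k+1}\le E_k-\sqrt\tau\,\langle g,\zeta_k-\theta^*\rangle+\tau/2 .$$

Let $\Phi_k=\Delta_k+\sqrt{\tau_k}E_k\le2+2d$. Using $\tau_{k+1}\le\tau_k$, we obtain

$$\Phi_{k+1}\le(1-\tau_k)\Phi_k+\tau_k\big(\delta_k+(2d+1)\sqrt{\tau_k}\big).$$

For large $t$, the interval $[t/2,t]$ contains $\Omega(t^{5/6})$ checkpoints, each with $\tau_k\ge t^{-1/3}$. At the last of them,

$$\Phi_k\le\delta+O(t^{-1/6})+(2+2d)e^{-\Omega(\sqrt t)}.$$

Between that checkpoint and time $t$, the value of $f$ changes by $O(t^{1/6}\cdot t^{-1/2})$. Small $t$ are covered by $f-f^*\le2$. ∎

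Now put

$$c_1=\frac{1-\beta_1}8,\qquad n=\Big\lfloor\frac{c_1}{16U\rho d}\Big\rfloor,\qquad\delta=100\,q^{n/2}+20\,\epsilon .$$

Then $\delta\le C(e^{-c/(\rho d)}+\epsilon)$. If $\delta\ge2$, there is nothing to prove. So assume $\delta<2$, which implies $n\ge1$, and take $\delta_k=\delta$. By (3) and Lemma 2, the theorem follows from the next lemma.

**Lemma 3.** *If $t_1$ is large enough, independently of the instance, then $t_{k+1}-t_k=O(t_k^{1/6})$.*

*Proof.* Fix $k$ and put

$$\tau=\tau_k,\qquad a=\alpha_{t_k},\qquad w=4nUa,\qquad H=\Big\lceil\frac{12d\tau}{c_1a}\Big\rceil=O(t_k^{1/6}).$$

Choose $t_1$ so large that, for every $t_k\ge t_1$, we have $w\le\tau\delta/8$, $2nH<t_k$, and $a_t\in[a/2,2a]$ on $[t_k,2t_k]$.

Suppose there is no checkpoint in $(t_k,t_k+2nH]$. Divide this interval into $H$ windows of $2n$ steps. A coordinate moves by at most $w$ within a window. Define

$$y_t=\theta_t-p_k,\qquad\Psi_t=\sum_{i=1}^d\max(|y_{t,i}|,w). \tag{17}$$

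Since $\|y_{t_k}\|_\infty\le2\tau$, each term of $\Psi_{t_k+1}$ is at most $3\tau$.

If $m_{t,i}y_{t,i}>0$, the $i$-th term does not increase at time $t$. If also $|y_{t,i}|\ge2w$, it decreases by $a_t|u_{t,i}|$. In the remaining case $\xi_{t,i}=\rho$, and the term increases by at most $2a\rho U$. Clipping does no harm because $p_k\in\chi$.

So the increases of one term over one window total at most

$$4n\rho Ua\le\frac{c_1a}{4d}. \tag{18}$$

Over all $H$ windows they total at most $4\tau$. Hence $\|y_t\|_\infty\le7\tau$ throughout.

We claim that every window contains a time $t$ with

$$\sum_{i:\ m_{t,i}y_{t,i}>0,\ |y_{t,i}|\ge2w}|u_{t,i}|\ \ge\ c_1 . \tag{19}$$

Given this, (18) shows that $\Psi$ falls by at least $c_1a/2-c_1a/4$ in each window. It therefore falls by at least $3d\tau$ in total, which contradicts $\Psi>0$.

It remains to prove (19). Let the window be $\{s,\dots,s'\}$, where $s'=s+2n-1$. Put $h_i=y_{s,i}/(7\tau)$ if $|y_{s,i}|\ge3w$, and $h_i=0$ otherwise. Then $\|h\|_\infty\le1$. If $h_i\ne0$, then throughout the window $y_{t,i}$ has the sign of $h_i$ and $|y_{t,i}|\ge2w$.

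In the window we have $\|y_t-7\tau h\|_\infty\le4w\le\tau\delta/2$, and (7) fails. Hence $\langle g_t,h\rangle\ge\delta/14$. For $t\ge s+n$, the gradients from before the window have total weight at most $q^n\le\delta/100$ in $m_t$. Therefore

$$\langle m_t,h\rangle\ge\frac\delta{14}-\frac{2\delta}{100}\ge\frac\delta{20}\qquad(s+n\le t\le s'). \tag{20}$$

Let $b_j=\sum_i|m_{j,i}h_i|\le1$. Choose $t$ to maximize $b_jq^{-j/2}$ over $0\le j\le s'$. Since $b_{s'}\ge\delta/20>q^{n/2}$, the maximizer satisfies $t\ge s+n$. By (20),

$$b_t\ge\delta/20\ge\epsilon,\qquad\sum_{i:\ m_{t,i}h_i>0}m_{t,i}h_i\ge b_t/2 . \tag{21}$$

Maximality gives $b_j\le b_tq^{-(t-j)/2}$ for all $j\le t$. Solving the momentum recursion for $g_j$ and using $\beta_1\le\sqrt q$, we find

$$|g_{j,i}h_i|\le\frac{b_j+\beta_1b_{j-1}}{1-\beta_1}\le\frac{2b_t}{1-\beta_1}\,q^{-(t-j)/2}.$$

Consequently

$$v_{t,i}h_i^2\le(1-q^2)\frac{4b_t^2}{(1-\beta_1)^2}\sum_{j\le t}q^{t-j}\le\frac{9b_t^2}{(1-\beta_1)^2}.$$

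With (21), this gives $(\sqrt{v_{t,i}}+\epsilon_t)|h_i|\le4b_t/(1-\beta_1)$ for every $i$. Hence

$$\sum_{i:\ m_{t,i}h_i>0}|u_{t,i}|\ge\frac{b_t}2\cdot\frac{1-\beta_1}{4b_t}=c_1 .$$

Every index in this sum also appears in (19). This proves the claim, the lemma, and Theorem 3. ∎

### D. Proof of Theorem 4

(a) Here $a_t=\alpha_t$. Take $\delta_k=2\alpha t_k^{-1/6}$, and use the potential (17) with $w=\alpha_{t_k}$. Then $\tau_k\delta_k=2w$ and $\Psi_{t_k+1}=O(\tau_k)$.

At any time $t$ with $t_k<t<t_{k+1}$, we have $\langle g_t,y_t\rangle>2w$. Since $\|g_t\|_1\le1$, some coordinate has $g_{t,i}y_{t,i}>0$ and $|y_{t,i}|>2w$. Its term of $\Psi$ falls by $\alpha_t$, while each other term rises by at most $\rho\alpha_t$. Thus

$$\Psi_{t+1}\le\Psi_t-\big(1-\rho(d-1)\big)\alpha_t .$$

We have $\alpha_t\ge w/2$ for $t\le2t_k$. So if $t_1$ is large enough, the next checkpoint occurs within $O(\tau_k/w)=O(t_k^{1/6})$ steps. Lemma 2 with $\delta=0$ completes the proof.

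(b) The hypothesis implies $d\ge2$. Start at the origin and take $f=\frac23F_3$, where

$$F_3(x)=\max_ix_i-\frac1{2d}\sum_{i=1}^dx_i .$$

Use the subgradient associated with the first largest coordinate. It has one positive entry and $d-1$ negative entries, and its $\ell_1$ norm is at most $3/2$.

Before clipping, a step changes $\sum_i\theta_{t,i}$ by at least $\alpha_t(\rho(d-1)-1)\ge0$. So the sum can decrease only if some coordinate is clipped at $+1$. In that case the new sum is at least $2-d$. Hence $\sum_i\theta_{t,i}\ge2-d$ for all $t$, and

$$F_3(\theta_t)\ge\frac1{2d}\sum_i\theta_{t,i}\ge-\frac12+\frac1d .$$

Since $F_3(-1,\dots,-1)=-1/2$, it follows that $f(\theta_t)-f^*\ge2/(3d)$. ∎
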